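# CONVERGENCE RATES FOR THE BERNSTEIN–DIRICHLET POSTERIOR AT DENSITIES THAT MAY VANISH

Claude

*Autonomous unpublished manuscript*

The posterior of a Bernstein–Dirichlet prior is known to converge at the rate $n^{-1/3}$, times a positive power of $\log n$, if the true density has a bounded second derivative and is bounded away from 0. We remove the second assumption. Suppose that the prior on the order has exponential tails and that the base measure gives at least polynomial mass to small cells. Over a sufficiently large ball of twice differentiable densities, with arbitrary zeros, the exact worst-case rate is $(n\log n)^{-1/3}$ in $L_1$ and $L_2$, but only $n^{-1/4}$ in the Hellinger distance. Up to logarithmic factors, it is $n^{-1/4}$ in the supremum norm and $n^{-2/7}$ in the supremum norm over an interior interval. Corresponding $L_1$, Hellinger and supremum norm results hold for every Hölder smoothness $\beta\le 2$. If the order is fixed at about $n^{2/5}$, the posterior and the sieve maximum likelihood estimate attain the kernel rate $n^{-2/5}$ at interior points, up to a logarithmic factor, for every density with bounded second derivative.

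## 1. Introduction

Bernstein polynomials give a simple mixture model for a density on $[0,1]$. For an order $k$, put $N=k-1$ and

$$p_j(x)=\binom Nj x^j(1-x)^{N-j},\qquad B_u=\sum_{j=0}^N u_jp_j .$$

Let $\mathscr C_k=\{B_u:u\ge0\}$, and let $\mathscr B_k$ be the set of probability densities in $\mathscr C_k$. Multiplication by $x+(1-x)$ shows that both classes increase with $k$.

The Bernstein–Dirichlet prior $\Pi$ of Petrone (1999) draws $k$ from a mass function $\rho$ and sets $f=k\sum_jw_jp_j$. Given $k$, the weights have the Dirichlet distribution with parameters $\alpha_{j,k}=M\alpha((j/k,(j+1)/k])$, where $M>0$ and $\alpha$ is a probability measure on $(0,1]$. We assume that, for some positive constants,

$$\alpha_{j,k}\ge c_0k^{-b_0}\quad\text{for all }j,k,\tag{1.1}$$

$$c_1e^{-c_2k}\le\rho(k)\le c_3e^{-c_4k}\quad\text{for all }k.\tag{1.2}$$

The observations $X_1,\dots,X_n$ are independent with law $P_0$ and density $f_0$. Let $\mathscr H(\beta,L)$ be the class of densities with $\beta$-Hölder norm at most $L$, where $\beta=2$ means a Lipschitz derivative. Let $\mathscr H_+(\beta,L)$ consist of its members with $f_0\ge1/L$. The Hellinger distance is $h(f,g)=\|\sqrt f-\sqrt g\|_2$.

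Consistency of the posterior was proved by Petrone and Wasserman (2002). Ghosal (2001, Theorem 2.3) obtained the Hellinger and $L_1$ rate $n^{-1/3}(\log n)^{5/6}$ under (1.2), for twice differentiable densities bounded away from 0. He contrasted it with the pointwise rate $n^{-2/5}$ of the estimator of Vitale (1975). Walker, Lijoi and Prünster (2007) reduced the logarithmic factor to $(\log n)^{1/3}$ for a lighter-tailed $\rho$. Kruijer and van der Vaart (2008) found the exponent $\beta/(2\beta+2)$ for positive densities of smoothness $\beta\le2$, and a nearly minimax rate for a coarsened prior when $\beta\le1$. Rousseau (2010) obtained adaptive, nearly minimax rates for a different family of beta mixtures, excluding zeros in $(0,1)$. Supremum norm rates for other priors are given by Giné and Nickl (2011) and Castillo (2014).

In this article we allow arbitrary zeros. For $\beta\le2$ and large $L$, we prove upper and lower bounds that give the following worst-case rates over $\mathscr H(\beta,L)$ under (1.1) and (1.2).

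| Distance | Rate | $\beta=2$ | Sharp up to |
|---|---|---|---|
| $L_1$ (also $L_2$ if $\beta>1$) | $(n\log n)^{-\beta/(2\beta+2)}$ | $(n\log n)^{-1/3}$ | constants |
| Hellinger | $n^{-\beta/(2\beta+4)}$ | $n^{-1/4}$ | constants |
| Supremum on $[0,1]$ | $n^{-\beta/(2\beta+4)}$ | $n^{-1/4}$ | logarithms |
| Supremum on $[s,1-s]$, $0<s<1/2$ | $n^{-\beta/(2\beta+3)}$ | $n^{-2/7}$ | logarithms |

Thus the $L_1$ part of Ghosal's theorem holds without positivity, and with a faster rate, while the Hellinger part fails in the worst case. Under positivity, the last rate in the table holds on all of $[0,1]$. Birgé (1986) showed that minimax rates in the Hellinger and $L_1$ distances also differ when densities may vanish.

We further show that an order chosen with knowledge of $\beta$ gives the minimax rate $n^{-\beta/(2\beta+1)}$, up to logarithms, at interior points and in $L_2$. This holds without positivity for $\beta\le2$, and with positivity for all $\beta$. Our results do not cover the flat weights $\alpha_{j,k}=1$, which Ghosal (2001) also allows.

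The proofs compare a posterior draw with mixtures whose weights have been changed only in a short window. The closest earlier argument is that of Han, Martínez León and Qian (2026). They use locally perturbed mixing distributions to bound the local Hellinger risk of the nonparametric maximum likelihood estimate for Gaussian and Poisson mixtures. Here the truth need not be a mixture, the kernel narrows with $n$, and we treat a posterior with random order. Our use of a cutoff and an absorption step is modeled on Caccioppoli's inequality for elliptic equations.

Section 2 proves a local Hellinger inequality. Section 3 applies it to the posterior and Section 4 to the sieve maximum likelihood estimate. Three lemmas on Bernstein polynomials are in the Appendix. We write $\ell=\log n$ and take $n$ large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $k$ or the member $f_0$ of the class.

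## 2. A local Hellinger inequality

Fix $\kappa>0$ and $D\ge1$. In this section and the Appendix, $n^\kappa\le k\le n^2$, and

$$f_0\in\mathscr H(\beta,L)\text{ with }\beta\le2,\quad\text{or}\quad f_0\in\mathscr H_+(\beta,L)\text{ with any }\beta>0.\tag{2.1}$$

Define the resolution of the model at $x$, and a local average, by

$$\Delta(x)=\Delta_k(x)=\max\Big\{\sqrt{\frac{x(1-x)}k},\frac1k\Big\},\qquad \mathcal A\eta(x)=\frac1{|I(x)|}\int_{I(x)}|\eta|,$$

where $I(x)=\{y\in[0,1]:|y-x|\le\Delta(x)\}$. If $Y$ is binomial $(N,x)$, then $Ee^{\lambda(Y-Nx)}\le e^{Nx(1-x)\lambda^2}$ for real $|\lambda|\le1$. Hence

$$E\exp\{|Y-Nx|/(k\Delta(x))\}\le2e.\tag{2.2}$$

Write $x=\sin^2\theta(x)$ with the angle $\theta(x)\in[0,\pi/2]$. The identity $\sin^2\theta-\sin^2\theta'=\sin(\theta-\theta')\sin(\theta+\theta')$ gives

$$|x-y|\asymp t\{\sqrt{x(1-x)}+t\},\qquad t=|\theta(x)-\theta(y)|.$$

Divide $[0,1]$ into $J=\lceil\sqrt k/\ell^6\rceil$ consecutive *windows* $W_i$, each of angular length $\omega=\pi/(2J)$. Let $d_i$ be the ordinary length of $W_i$, and let $W_i^*$ be the union of $W_i$ and its neighbors. The last display implies

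$$d_i\asymp d_{i+1},\qquad \ell^6\Delta(x)\lesssim d_i\lesssim\ell^{12}\Delta(x)\quad(x\in W_i^*).\tag{2.3}$$

It also implies that $I(x)$ has angular length $\asymp k^{-1/2}$ and that $|I(y)|\asymp\Delta(x)$ for $y\in I(x)$. In particular, $O(\ell^6)$ such intervals cover a window. Together with (2.2), it gives

$$\sum_{j:\,|\theta(j/N)-\theta(x)|\ge\omega/4}p_j(x)\lesssim e^{-c\ell^6}.\tag{2.4}$$

Put $a_i=\omega^\beta+\sup_{W_i}f_0$. By Lemma A.2, $a_i\asymp a_{i+1}$, and for each $i$ there is $g_i=B_v$ with $0\le v_j\le L+1$ and

$$g_i\asymp f_0+\omega^\beta\asymp a_i,\qquad |g_i-f_0|\lesssim b_i\qquad\text{on }W_i^*.\tag{2.5}$$

Here $b_i$ may be chosen in any of the following ways, each of which has $b_i\lesssim a_i$:

- (B1) $b_i=\omega^\beta$, always;
- (B2) $b_i=(k\ell)^{-\beta/2}$, if $\beta\le2$ and $a_i\ge k^{-\tau}$ for a fixed $\tau<\beta/2$;
- (B3) $b_i=d_i^\beta$, if $\beta\le2$ and $f_0\in\mathscr H_+(\beta,L)$.

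We work with unnormalized functions and the criterion

$$\Lambda_n(F)=\sum_{l=1}^n\log F(X_l)-n\int F.$$

Call $F$ *regular* if $\int F\le2$ and $\min_lF(X_l)\ge n^{-D}$. Let

$$\mathscr D_k=\Big\{G\in\mathscr C_k:\int G\le L+3,\ \min_lG(X_l)\ge n^{-D}/2\Big\}.$$

The *global deficit* $T(F)$ of $F\in\mathscr C_k$ is the supremum of $\Lambda_n(G)-\Lambda_n(F)$ over $G\in\mathscr D_k$. The *local deficit* $T_i(F)$ is the same supremum over those $G$ whose $j$th coefficient equals that of $F$ whenever $j/N\notin W_i^*$.

Let $P_n$ be the empirical measure, and let $\Omega_n$ be the event that

$$|P_n(I)-P_0(I)|\le C\{\sqrt{P_0(I)\ell/n}+\ell/n\}\quad\text{for all intervals }I.$$

Bernstein's inequality and a union bound over intervals whose endpoints are $P_0$-quantiles of orders $i/n$ give $P_0^n(\Omega_n)\ge1-1/n$ for large $C$.

**THEOREM 2.1.** *Assume (2.1) and that $\Omega_n$ occurs. Let $F\in\mathscr C_k$ be regular and put $H_i=\int_{W_i}(\sqrt F-\sqrt{f_0})^2$. For any choice of the $b_i$ above, there are numbers $0\le t_i\le T_i(F)$ with $\sum_it_i\le3T(F)+3$ such that*

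$$\sum_i\pi_iH_i\lesssim\sum_i\pi_i\Big\{\frac{b_i^2d_i}{a_i}+\frac{\ell^{34}+t_i}n\Big\}\tag{2.6}$$

*for all positive weights with $\pi_i\asymp\pi_{i+1}$. Moreover, with $T^*=1+\max_iT_i(F)$, for all $x\in[0,1]$,*

$$|F(x)-f_0(x)|\le\ell^C\Big\{k^{-\beta/2}+\sqrt{\frac{T^*f_0(x)}{n\Delta(x)}}+\frac{T^*}{n\Delta(x)}\Big\}.\tag{2.7}$$

*If $\beta\le2$ and $f_0\in\mathscr H_+(\beta,L)$, the term $k^{-\beta/2}$ may be replaced by $\Delta(x)^\beta$.*

PROOF. Put $\zeta=n^{-D-12}$ and $R=\lceil(D+15)\log_2n\rceil$. Write $F=B_u$ and note that $u_j\le k\int F\le2n^2$. We fix a window and usually omit its index.

*Step 1: a competitor.* Convolve half the indicator of the $cd$-neighborhood of $W$ in $\mathbb R$ with $R+2$ centered uniform densities of width $cd/(R+2)$, as in Hörmander (1983, Section 1.3). For small $c$, the resulting function $\chi$ takes values in $[0,1/2]$, equals $1/2$ on $W$, and vanishes at angular distance $\omega/4$ or more from $W$. Placing each derivative on a different factor gives

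$$|\chi^{(r)}|\le(C\ell/d)^r,\qquad1\le r\le R+1.\tag{2.8}$$

Let $g=B_v$ be as in (2.5) and put $\chi_j=\chi(j/N)$. Let $G=G_i$ have coefficients $u_j+\chi_j(v_j-u_j)$. Then $G\ge F/2$ and $G\in\mathscr D_k$. Define $t_i=\{\Lambda_n(G_i)-\Lambda_n(F)\}_+$, so that $t_i\le T_i(F)$.

Let $V=V_i$ be the set of points within angular distance $\omega/2$ of $W$. By (2.4), $|G-F|\le\zeta$ outside $V$. Now take the indices $i$ with $t_i>0$ in one residue class modulo 3. Their sets $V_i$ are disjoint, and $\tilde G=F+\sum_i(G_i-F)$ lies in $\mathscr D_k$. At each observation, all but at most one of the differences $G_i-F$ are bounded by $\zeta$ in absolute value. Therefore $\Lambda_n(\tilde G)-\Lambda_n(F)\ge\sum_it_i-1$. Adding over the three classes gives $\sum_it_i\le3T(F)+3$.

We shall prove, with $H_0=H_{J+1}=0$, that

$$H_i\lesssim\frac{H_{i-1}+H_i+H_{i+1}}\ell+\frac{b^2d}a+\frac{\ell^{34}+t_i}n.\tag{2.9}$$

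Adding $n^{-D-2}$ to every $u_j$ changes $\Lambda_n(G)-\Lambda_n(F)$ by at most 1 and each $\sqrt{H_i}$ by at most $1/n$. So in proving (2.9) we may assume $F\ge n^{-D-2}$ everywhere. Put

$$\eta=F-g,\qquad\Phi(y)=\frac{y^2}{a+|y|},\qquad\mathcal E=\int_{W^*}\Phi(\eta).$$

The function $\Phi$ is even and convex, and $\Phi(\lambda y)\le\lambda^2\Phi(y)$ for $\lambda\ge1$. On $W^*$ we have $\Phi(\eta)\lesssim(\sqrt F-\sqrt g)^2$, so

$$\mathcal E\lesssim H_{i-1}+H_i+H_{i+1}+b^2d/a.\tag{2.10}$$

Since $I(x)\subset W^*$ for $x\in V$, Jensen's inequality, Fubini's theorem and (2.3) give

$$\int_V\Phi(\mathcal A\eta)\lesssim\mathcal E,\qquad\sup_V\Phi(\ell^2\mathcal A\eta)\lesssim\ell^{16}\mathcal E/d.\tag{2.11}$$

*Step 2: the expected gain.* Fix $x\in V$ and evaluate all functions at $x$. The function $Q(y)=f_0\log(f_0/y)-f_0+y$ is convex and satisfies

$$(\sqrt y-\sqrt{f_0})^2\le Q(y)\le(y-f_0)^2/y.$$

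For $\xi\in[0,1]$, write $G=(1-\xi)F+\xi g+\sigma$. Convexity gives

$$Q(F)-Q(G)\ge\xi Q(F)-Q(g)-(1-f_0/G)\sigma.$$

We claim that $\xi$ can be chosen, with $\xi\ge1/4$ when $x\in W$, so that

$$(1-f_0/G)\sigma\lesssim\ell^{-1}\{\Phi(\eta)+\Phi(\mathcal A\eta)+b^2/a\}+\zeta.\tag{2.12}$$

If $F\ge g/2$, take $\xi=\chi(x)$. Lemma A.1(iii), applied to $u-v$, gives $|\sigma|\lesssim\ell^{-1}\mathcal A\eta+\zeta$. Put $y=|\eta|+\mathcal A\eta+b+\zeta$. Since $G\ge F/2\gtrsim a$ and $f_0\lesssim a$, we have $|1-f_0/G|\lesssim\min(1,y/a)$. As $y\min(1,y/a)\le2\Phi(y)$, (2.12) follows.

If $F<g/2$, then $\Phi(\eta)\gtrsim a$. Take $\xi=(\chi(x)-1/\ell)_+$, so that $\sigma=\sum_j(\chi_j-\xi)(v_j-u_j)p_j(x)$. By (2.3) and (2.8), $0\le\chi_j-\xi\le2/\ell$ whenever $|j/N-x|\le\ell^2\Delta(x)$. By (2.2), the other indices contribute at most $\zeta\le F/\ell$ in absolute value. Hence

$$-3F/\ell\le\sigma\le3g/\ell.$$

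For $\sigma\ge0$, the left side of (2.12) is at most $3g/\ell$. For $\sigma<0$, it is at most $f_0|\sigma|/G\le6f_0/\ell$. Both bounds are $O(a/\ell)$, which proves the claim.

Integrating over $V$ and using (2.11), we obtain

$$\int_V\{Q(F)-Q(G)\}\ge H_i/4-C\{\mathcal E/\ell+b^2d/a+\zeta\}.\tag{2.13}$$

*Step 3: the random error.* Put $\psi=\log(G/F)$. Then $|\psi|\lesssim\ell$ everywhere, and

$$\frac{\Lambda_n(G)-\Lambda_n(F)}n=\int_V\{Q(F)-Q(G)\}+\int_V\psi\,d(P_n-P_0)+O(n^{-10}).\tag{2.14}$$

On $V$, Lemma A.1(ii) and (iii) show that $y=|\eta|+|G-F|\lesssim\ell^2\mathcal A\eta+\zeta$. If $y\le ca$ for a small $c$, then $|\psi|\lesssim y/a$. Otherwise $\Phi(y)\gtrsim a$. In either case $a\psi^2\lesssim\ell^2\Phi(y)$, so (2.11) gives

$$ad\,\sup_V\psi^2\lesssim\ell^{18}\mathcal E+\ell^2\zeta.$$

Cover $V$ by $O(\ell^6)$ intervals $I(x)$. On each, replace $F$ and $G$ by their Taylor polynomials of degree $R$. By Lemma A.1(i), this changes $\psi$ by $O(n^{-10})$. A ratio of two positive polynomials of degree at most $R$ has at most $2R$ intervals of monotonicity. So the modified $\psi$ has $O(\ell^7)$ monotone pieces, and on each piece its level sets are intervals. Since $P_0(V)\lesssim ad$, on $\Omega_n$ we get

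$$\Big|\int_V\psi\,d(P_n-P_0)\Big|\lesssim\ell^7\sup_V|\psi|\Big\{\sqrt{\frac{ad\ell}n}+\frac\ell n\Big\}+\frac1n\lesssim\ell^{33/2}\sqrt{\frac{\mathcal E}n}+\frac{\ell^9}n\lesssim\frac{\mathcal E}\ell+\frac{\ell^{34}}n.$$

Together with (2.10), (2.13) and (2.14), this proves (2.9).

*Step 4: conclusion.* Multiply (2.9) by $\pi_i$ and sum. The first term on the right contributes $O(1/\ell)\sum_i\pi_iH_i$ and can be moved to the left. This gives (2.6).

For $x\in W_i$, use (B1) in all windows and the weights $\pi_{i'}=C_0^{-|i'-i|}$. The quantities $b_{i'}^2d_{i'}/a_{i'}$ change by a bounded factor between neighbors. So for a large constant $C_0$, (2.6) and (2.10) give $\mathcal E\lesssim b^2d/a+\ell^{34}T^*/n$. Lemma A.1(ii), (2.3) and (2.11) then yield

$$\Phi(\eta(x))\lesssim\ell^{50}\{b^2/a+T^*/(n\Delta(x))\}.$$

Finally, $|y|\le\sqrt{a\Phi(y)}+\Phi(y)$ for all $y$, while $b\lesssim a\asymp f_0(x)+\omega^\beta$ and $|g-f_0|\lesssim b$. This gives (2.7). For the last assertion use (B3) and $a\asymp f_0(x)$. $\square$

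## 3. Convergence rate of posterior

We say that a property holds *with high posterior probability* if the $P_0^n$-expectation of the posterior probability that it fails tends to 0, uniformly over the true densities considered.

Let $\Gamma_k$ be the law of independent gamma variables $\gamma_j$ with shapes $\alpha_{j,k}$ and unit rate. Put $S=\sum_j\gamma_j$ and $F=k\sum_j\gamma_jp_j=Sf$. Under $\Gamma_k$, the density $f$ has its prior law given $k$, and $S$ is an independent gamma variable of shape $M$. Consider the law of $(k,\gamma)$ proportional to

$$\rho(k)\,e^{\Lambda_n(F)}\,\Gamma_k(d\gamma).\tag{3.1}$$

Since $e^{\Lambda_n(F)}=S^ne^{-nS}\prod_lf(X_l)$, the pair $(k,f)$ has the posterior distribution under (3.1). The variable $S$ is independent of it, with shape $n+M$ and rate $n+1$. We call (3.1) the posterior as well, and take $D=2b_0+5$.

**LEMMA 3.1.** *Assume (1.1). The following hold for any data in $(0,1)$.*

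(i) *Given any $k\le n^2$, with posterior probability $1-O(n^{-2})$, the function $F$ is regular and $|S-1|\lesssim\sqrt{\ell/n}$. If $k\ge n^\kappa$, then also $\max_iT_i(F)\lesssim\ell^8$ with this probability.*

(ii) *Assume also (1.2), and let $n^\kappa\le m\le n^2$. With posterior probability at least $1-e^{-m}$, either $k>m$, or the global deficit of $F$ as an element of $\mathscr C_m$ is at most $Cm$.*

PROOF. The bound on $S$ is a gamma tail estimate. Given $k$ and all observations except $X_l$, the weights follow a mixture of Dirichlet laws with parameters $\alpha_{j,k}+n_j$, where $\sum_jn_j=n-1$. The corresponding predictive density is therefore at least $k\min_j\alpha_{j,k}/(M+n)\gtrsim n^{-2b_0-1}$. By Bayes' formula, its reciprocal at $X_l$ is the mean of $1/f(X_l)$ given $k$ and all the data. Markov's inequality and a union bound give $\min_lf(X_l)\ge n^{-2b_0-4}$ with probability $1-O(n^{-2})$. This proves regularity.

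Next condition on the $\gamma_j$ with $j/N\notin W_i^*$. Let $\Lambda^*$ be the supremum of $\Lambda_n$ over the members of $\mathscr D_k$ that have these outside coefficients. If there are none, then $F$ is not regular. If $G\in\mathscr D_k$ and $\|F-G\|_\infty\le n^{-D-2}$, then $\Lambda_n(F)\ge\Lambda_n(G)-1$. By Lemma A.3, the normalizing constant of the conditional posterior is thus at least $\exp(\Lambda^*-C\ell^8)$. The conditional probability that $T_i(F)=\Lambda^*-\Lambda_n(F)$ exceeds $t$ is then at most $\exp(C\ell^8-t)$. A union bound over the windows proves (i).

Applying Lemma A.3 to all windows of order $m$ shows in the same way that the total mass of (3.1) is at least

$$\rho(m)\exp\Big\{\sup_{\mathscr D_m}\Lambda_n-C\sqrt m\,\ell^2\Big\}\ge\exp\Big\{\sup_{\mathscr D_m}\Lambda_n-(c_2+1)m\Big\}.\tag{3.2}$$

This gives (ii) with $C=c_2+2$. $\square$

**LEMMA 3.2.** *Assume (1.1) and (1.2). Let $n^\kappa\le m\le n$, and suppose that some $g\in\mathscr B_m$ satisfies $g\ge1/n$ and $n\int(f_0-g)^2/g\le Am$. Then there is $C$, depending only on $A$ and the prior, such that*

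$$\int\prod_l(f/f_0)(X_l)\,d\Pi(f)\ge e^{-Cm}\tag{3.3}$$

*with probability at least $1-e^{-m}$, and $k\le Cm$ with high posterior probability.*

PROOF. We have $g\in\mathscr D_m$ and $S^ne^{-nS}\le e^{-n}$. So (3.2) gives $\int\prod_lf(X_l)\,d\Pi\ge e^{-(c_2+1)m}\prod_lg(X_l)$. Also

$$E_0\prod_l(f_0/g)(X_l)=\Big\{1+\int(f_0-g)^2/g\Big\}^n\le e^{Am},$$

and Markov's inequality gives (3.3). The part of the integral in (3.3) with $k>K$ has expectation at most $\sum_{k>K}\rho(k)\lesssim e^{-c_4K}$. Take $K$ to be a large multiple of $m$. $\square$

We can now prove the main result.

**THEOREM 3.1.** *Let $0<\beta\le2$ and $0<s<1/2$, and let the Bernstein–Dirichlet prior satisfy (1.1) and (1.2). There is a constant $C$ such that, with high posterior probability, uniformly over $f_0\in\mathscr H(\beta,L)$:*

(a) $\|f-f_0\|_1\le C(n\log n)^{-\beta/(2\beta+2)}$, *and the same bound holds for $\|f-f_0\|_2$ if $\beta>1$;*

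(b) $h(f,f_0)\le Cn^{-\beta/(2\beta+4)}$;

(c) $\|f-f_0\|_\infty\le(\log n)^Cn^{-\beta/(2\beta+4)}$;

(d) $\sup_{s\le x\le1-s}|f(x)-f_0(x)|\le(\log n)^Cn^{-\beta/(2\beta+3)}$.

*Over $\mathscr H_+(\beta,L)$, part (d) also holds with $s=0$.*

PROOF. Take $\kappa=1/7$. Since $|S-1|\lesssim\sqrt{\ell/n}$, each bound may be proved for either $f$ or $F$.

*Proof of (b).* Let $m=\lceil n^{2/(\beta+2)}\rceil$, and let $g_0=\sum_jf_0(j/N)p_j$ be formed at order $m$. Then $\|g_0-f_0\|_\infty\lesssim m^{-\beta/2}$; see the proof of Lemma A.2. The density $g$ proportional to $g_0+m^{-\beta/2}$ satisfies $g\ge m^{-\beta/2}/2$ and $|g-f_0|\lesssim m^{-\beta/2}$. Thus $n\int(f_0-g)^2/g\lesssim m$. By Lemma 3.2, with high posterior probability,

$$k\le K:=\lceil Cn^{2/(\beta+2)}\rceil.\tag{3.4}$$

By Lemma A.3, every member of $\mathscr B_K$ is uniformly within $\zeta$ of one with $O(\sqrt K\ell)$ nonzero weights. Choosing the support and discretizing the weights gives an $n^{-2}$-net in $\mathscr B_K$, for the supremum norm, whose log-cardinality is $O(\sqrt K\ell^2)=o(m)$. For a net point $f^\circ$ with $h^\circ=h(f^\circ,f_0)$,

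$$E_0\prod_l\{(f^\circ+n^{-2})/f_0\}^{1/2}(X_l)\le\exp\{1-n(h^\circ)^2/2\}.$$

Hence $\prod_l\{(f^\circ+n^{-2})/f_0\}(X_l)\le e^{-n(h^\circ)^2/2}$, except with probability $e^{1-n(h^\circ)^2/4}$. Take a union bound over the net points with $n(h^\circ)^2\ge C_1m$. With probability tending to 1, the likelihood ratio is then at most $e^{-C_1m/2}$ on $\{f\in\mathscr B_K:nh^2(f,f_0)\ge2C_1m\}$. For large $C_1$, this and (3.3) prove (b).

*Proof of (c) and (d).* Let $n^\kappa\le m\le n$. If $k\le m$, apply (2.7) at order $m$, where $T^*\lesssim m$ by Lemma 3.1(ii). If $m<k\le K$, apply it at order $k$, where $T^*\lesssim\ell^8$ by Lemma 3.1(i). Put $\phi(y)=\sqrt y+y$. Since $\Delta_k$ decreases in $k$, we get

$$|F(x)-f_0(x)|\le\ell^C\Big\{m^{-\beta/2}+\phi\Big(\frac m{n\Delta_m(x)}\Big)+\phi\Big(\frac1{n\Delta_K(x)}\Big)\Big\}.\tag{3.5}$$

By a union bound, this holds for all $x$ and all such $m$ at once with high posterior probability.

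For (c), take $m=\lceil n^{1/(\beta+2)}\rceil$ and use $\Delta_k\ge1/k$. For (d), take $m=\lceil n^{2/(2\beta+3)}\rceil$ and use $\Delta_k\asymp k^{-1/2}$ on $[s,1-s]$. Here $m^{-\beta}\asymp m^{3/2}/n\asymp n^{-2\beta/(2\beta+3)}$, and $\sqrt K/n\asymp n^{-(\beta+1)/(\beta+2)}$ is smaller.

Suppose that $f_0\in\mathscr H_+(\beta,L)$. Then $g=g_0/\int g_0$, formed at order $m$, has $\int(f_0-g)^2/g\lesssim m^{-\beta}$. So Lemma 3.2 allows $K\asymp n^{1/(\beta+1)}$. Also, (3.5) holds with $\Delta_m(x)^\beta$ in place of $m^{-\beta/2}$. Put $\delta=n^{-1/(2\beta+3)}$, and let $m$ be the least integer with $\Delta_m(x)\le\delta$. Then $\delta^{-1}\le m\le\delta^{-2}$ and $\Delta_m(x)\asymp\delta$. All three terms in braces are $O(\delta^\beta)$, uniformly in $x\in[0,1]$.

*Proof of (a).* Put $\varepsilon_n=(n\ell)^{-\beta/(2\beta+2)}$ and $m=\lceil n\varepsilon_n^2\rceil$, so that $(m\ell)^{-\beta}\asymp\varepsilon_n^2$. Choose

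$$\frac{\beta}{(\beta+1)(\beta+2)}<\kappa_1<\kappa_2<\frac\beta{2(\beta+1)}.$$

Apply (2.6) at the order $k'=\max(k,m)$ with the bounded weights

$$\pi_i=a_i\min(1,n^{\kappa_1}a_i).$$

In windows with $a_i\ge n^{-\kappa_2}$, use (B2), with $(\beta+1)\kappa_2<\tau<\beta/2$. Use (B1) in the others. Since $\omega^{2\beta}\lesssim\ell^{24}m^{-\beta}$,

$$\sum_i\pi_ib_i^2d_i/a_i\lesssim(m\ell)^{-\beta}+n^{\kappa_1-\kappa_2}\omega^{2\beta}\lesssim\varepsilon_n^2.$$

Use Lemma 3.1(ii) when $k\le m$, and Lemma 3.1(i) with (3.4) when $k>m$. In both cases

$$\sum_i(\ell^{34}+t_i)\lesssim m+\ell^{34}n^{1/(\beta+2)}\lesssim m.$$

Thus $\sum_i\pi_iH_i\lesssim\varepsilon_n^2$. On $W_i$ we have $f_0\le\pi_i+n^{-\kappa_1}$. So (b) and the choice of $\kappa_1$ give

$$\int f_0(\sqrt F-\sqrt{f_0})^2\lesssim\varepsilon_n^2+n^{-\kappa_1-\beta/(\beta+2)}\lesssim\varepsilon_n^2.\tag{3.6}$$

Now $|F-f_0|\le2\sqrt{f_0}\,|\sqrt F-\sqrt{f_0}|+(\sqrt F-\sqrt{f_0})^2$. By (3.6) and (b),

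$$\|F-f_0\|_1\lesssim\varepsilon_n+n^{-\beta/(\beta+2)}\lesssim\varepsilon_n.$$

Similarly, $(F-f_0)^2\le(4f_0+2|F-f_0|)(\sqrt F-\sqrt{f_0})^2$. So (3.6), (b) and (c) give

$$\|F-f_0\|_2^2\lesssim\varepsilon_n^2+\ell^Cn^{-3\beta/(2\beta+4)},$$

which is $O(\varepsilon_n^2)$ if $\beta>1$. $\square$

REMARK 3.1. If $f_0\ge1/L$, then (3.6) gives the rate $\varepsilon_n$ in the Hellinger distance too. For the priors considered here, we thus recover Theorem 2.3 of Ghosal (2001) in both of its distances, with $(\log n)^{-1/3}$ in place of $(\log n)^{5/6}$.

The next theorem gives the lower bounds. They are worst-case statements, and the true density depends on $n$.

**THEOREM 3.2.** *Under the conditions of Theorem 3.1, let $L$ be sufficiently large. There is $c>0$ such that each of the following holds with high posterior probability along some sequence $f_0=f_{0,n}\in\mathscr H(\beta,L)$:*

(a) $\|f-f_0\|_1\ge c(n\log n)^{-\beta/(2\beta+2)}$;

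(b) $h(f,f_0)\ge cn^{-\beta/(2\beta+4)}$;

(c) $|f(0)-f_0(0)|\ge(\log n)^{-1}n^{-\beta/(2\beta+4)}$;

(d) $\sup_{s\le x\le1-s}|f(x)-f_0(x)|\ge(\log n)^{-2}n^{-\beta/(2\beta+3)}$.

*In (a) and (d), the sequence can be taken in $\mathscr H_+(\beta,L)$.*

PROOF. *Parts (b) and (c).* Let $f_1$ be a smooth density supported in $[0,1/4]$ with $f_1(0)>0$. Let $\varphi\ge0$ be smooth, nonzero and supported in $(0,1)$. For a constant $A$, put $\delta=An^{-1/(\beta+2)}$, and let $x_\nu$ run through the points $1/3+2\nu\delta$ in $[1/3,2/3]$. Define

$$f_0(x)=(1-\mu)f_1(x)+\delta^\beta\sum_\nu\varphi\{(x-x_\nu)/\delta\},$$

where $\mu\asymp\delta^\beta$ makes the integral 1. The Hölder norm of $f_0$ is bounded independently of $\delta$. With $U=\bigcup_\nu(x_\nu,x_\nu+\delta)$, the density $f_0$ vanishes on $U\pm\delta$.

On $[1/4,3/4]$ we have $(\log p_j)''\ge-16k$. So every $f\in\mathscr B_k$ satisfies

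$$f(x)\le e^{8k\delta^2}\{f(x-\delta)+f(x+\delta)\}/2,\qquad x\in U.$$

Hence $\int_Uf\le e^{8k\delta^2}h^2(f,f_0)$, and the triangle inequality in $L_2(U)$ gives

$$\sqrt\mu\le(1+e^{4k\delta^2})\,h(f,f_0).\tag{3.7}$$

By (3.4), $k\delta^2$ is bounded with high posterior probability. This proves (b).

For large $A$, (3.7) and Theorem 3.1(b) exclude $k\delta^2\le1$. So $k\asymp n^{2/(\beta+2)}$ with high posterior probability. Now $F(0)=k\gamma_0$. Expanding $\prod_lF(X_l)$ into monomials in (3.1) shows that, given $k$, the law of $(n+1)\gamma_0$ is a mixture of gamma laws with unit rate. By Stirling's formula, each has density $O(y^{-1/2})$ at $y\ge1$, uniformly in its shape. Given $k\le K$ and $t\le f_0(0)/2$, the event $|F(0)-f_0(0)|\le t$ therefore has posterior probability $O(t\sqrt{n/k})$. Taking $t=2\ell^{-1}n^{-\beta/(2\beta+4)}$ proves (c).

*Parts (a) and (d).* Let $r=2\lceil2\ell\rceil$, and let $f\in\mathscr B_K$ with $K\le n$. For $x\in[1/4,3/4]$ and complex $z$, inequality (A.1) below gives $|f(z)|\le K\exp(3K|z-x|^2)$. Cauchy's estimate with radius $\sqrt{r/K}$ gives $|f^{(r)}(x)|\le K(e^3\sqrt{Kr})^r$. Define

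$$\nabla f(x)=2^{-r}\sum_{i=0}^r(-1)^i\binom rif\{x+(i-r/2)\delta\}.$$

If $r\delta\to0$ and $e^6Kr\delta^2\le1$, it follows that

$$|\nabla f|\le2^{-r}K\le1/n\quad\text{on }[1/3,2/3].\tag{3.8}$$

For (a), take $f_0=1+\delta^\beta\cos(\pi x/\delta)$ with $1/\delta=\lceil A(n\ell)^{1/(2\beta+2)}\rceil$. Lemma 3.2 with $g=1$ allows $K\lesssim n\delta^{2\beta}$, so (3.8) applies for large $A$. Since $|\nabla f_0|=\delta^\beta|\cos(\pi x/\delta)|$,

$$\|f-f_0\|_1\ge\int_{1/3}^{2/3}|\nabla(f-f_0)|\gtrsim\delta^\beta.$$

For (d), take $f_0=1+\delta^\beta\varphi\{(x-1/2)/\delta\}$ with $1/\delta=A(n\ell)^{1/(2\beta+3)}$. Here $\varphi$ is smooth and supported in $(-1/2,1/2)$, with $\int\varphi=0$ and $\varphi(0)=1$. Lemma 3.2 allows $K\lesssim n\delta^{2\beta+1}$, so (3.8) again applies for large $A$. Finally,

$$|\nabla f_0(1/2)|=2^{-r}\binom r{r/2}\delta^\beta\ge\frac{\delta^\beta}{r+1},$$

while $|\nabla(f-f_0)(1/2)|$ is at most the supremum in (d). $\square$

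REMARK 3.2. In the example for (c), the posterior order is much larger than $n\varepsilon_n^2$. The prior mass condition of Ghosal, Ghosh and van der Vaart (2000) at the rate $\varepsilon_n$ would force $k\lesssim n\varepsilon_n^2$. So Theorem 3.1(a) cannot be obtained by verifying that condition.

Faster rates are obtained from a sequence of priors with a fixed order. This improves on the rate in Theorem 2.4 of Ghosal (2001), which also uses a sequence of priors.

**THEOREM 3.3.** *Assume (1.1) and (2.1), and fix $\kappa>0$. For large $n$, the following holds with $P_0^n$-probability at least $1-1/n$. For every $k\in[n^\kappa,n^2]$, the posterior given $k$ assigns probability at least $1-1/n$ to the densities with*

$$|f(x)-f_0(x)|\le(\log n)^C\Big\{k^{-\beta/2}+\sqrt{\frac{f_0(x)}{n\Delta_k(x)}}+\frac1{n\Delta_k(x)}\Big\}\quad\text{for all }x\in[0,1].\tag{3.9}$$

*For $k\asymp n^{2/(2\beta+1)}$, the posterior therefore converges at the rate $n^{-\beta/(2\beta+1)}$, up to a power of $\log n$, in $L_2[0,1]$ and uniformly on compact subsets of $(0,1)$.*

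PROOF. On $\Omega_n$, Lemma 3.1(i) and (2.7) give (3.9) for $F$. The inequality

$$|f-f_0|\le2|F-f_0|+Cf_0\sqrt{\ell/n}$$

transfers it to $f$. For the last assertion, use $\Delta_k\asymp k^{-1/2}$ on compact subsets, $\int\Delta_k^{-1}\lesssim\sqrt k$ and $\int\Delta_k^{-2}\lesssim k\ell$. $\square$

For $\beta=2$ and $k\asymp n^{2/5}$, the actual posterior thus has the pointwise rate $n^{-2/5}$, up to a logarithmic factor. Ghosal (2001, Theorem 4.1) obtained the rate $n^{-2/5}$ for a Bayesian bootstrap substitute for the posterior.

## 4. Sieved maximum likelihood estimate

Let $\hat f_k$ maximize the likelihood over $\mathscr B_k$. For positive, twice differentiable densities, Ghosal (2001, Theorem 3.1) obtained the Hellinger rate $(\log n/n)^{1/3}$ with a suitable order. Theorem 2.1 gives a pointwise bound.

**THEOREM 4.1.** *Assume (2.1) and fix $\kappa>0$. For large $n$, with probability at least $1-1/n$, the estimate $\hat f_k$ satisfies (3.9) for every $k\in[n^\kappa,n^2]$. In particular, for $k\asymp n^{2/(2\beta+1)}$ it attains the rates of Theorem 3.3.*

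PROOF. For a density $g$ and $t>0$,

$$\Lambda_n(tg)=\Lambda_n(g)+n(\log t-t+1)\le\Lambda_n(g).$$

So $\hat f_k$ maximizes $\Lambda_n$ over $\mathscr C_k$. The uniform density lies in the convex set $\mathscr B_k$. Differentiating the log-likelihood at $\hat f_k$ in its direction gives $\sum_l1/\hat f_k(X_l)\le n$. Thus $\hat f_k$ is regular with $D=1$, and all its deficits vanish. Apply (2.7) on $\Omega_n$. $\square$

## APPENDIX

We keep the notation of Section 2, including $\zeta=n^{-D-12}$ and $R=\lceil(D+15)\log_2n\rceil$. Three classical facts are used; see DeVore and Lorentz (1993).

- Markov's polynomial inequality: $\sup_I|P'|\le2\nu^2|I|^{-1}\sup_I|P|$ for a polynomial $P$ of degree at most $\nu$ on an interval $I$.
- Bernstein's trigonometric inequality: $\|\phi'\|_\infty\le\nu\|\phi\|_\infty$ for a trigonometric polynomial $\phi$ of degree at most $\nu$.
- Jackson's theorem: for $f_0\in\mathscr H(\beta,L)$ there are polynomials $q_\nu$ of degree at most $\nu$ with $\|q_\nu-f_0\|_\infty\lesssim\nu^{-\beta}$.

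**LEMMA A.1.** *Let $\eta=B_u$ have real coefficients with $|u_j|\lesssim n^2$. Fix $x\in[0,1]$ and write $\Delta=\Delta(x)$.*

(i) *The Taylor polynomial $P$ of $\eta$ at $x$, of degree $R$, satisfies $|\eta(z)-P(z)|\lesssim\zeta/n$ for complex $z$ with $|z-x|\le\Delta$.*

(ii) *If $|z-x|\le\Delta/\ell^2$, then $|\eta(z)|\lesssim\ell^2\mathcal A\eta(x)+\zeta$.*

(iii) *If $\chi$ satisfies (2.8) and $\Delta\lesssim d/\ell^6$, then*

$$\Big|\sum_j\chi(j/N)u_jp_j(x)-\chi(x)\eta(x)\Big|\lesssim\ell^{-1}\mathcal A\eta(x)+\zeta.$$

PROOF. For $x>0$ and complex $w$, we have $|x+w|\le x+\operatorname{Re}w+|w|^2/(2x)$. This and the triangle inequality give

$$\sum_j|p_j(z)|=(|z|+|1-z|)^N\le\exp\Big[N\min\Big\{\frac{|z-x|^2}{2x(1-x)},\,2|z-x|\Big\}\Big].\tag{A.1}$$

Thus $|\eta(z)|\lesssim n^2$ for $|z-x|\le2\Delta$. By Cauchy's estimates, the Taylor remainder on the disc of radius $\Delta$ is $O(n^22^{-R})$. This proves (i).

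Write $I=I(x)$, so that $|I|\ge\Delta$. By Markov's polynomial inequality, $|P|$ is at least half its maximum over $I$ on a subinterval of length $|I|/(4R^2)$. Hence $\sup_I|P|\lesssim\ell^2\mathcal A\eta(x)+\zeta$. Iterating the same inequality and summing the Taylor series gives

$$|P(z)|\le\exp(2R^2|z-x|/\Delta)\sup_I|P|.$$

Since $R\asymp\ell$, (ii) follows.

For (iii), let $Y$ be binomial $(N,x)$ and $x_\lambda=xe^\lambda/(1-x+xe^\lambda)$. Then

$$\sum_ju_jp_j(x)e^{\lambda(j-Nx)}=Ee^{\lambda(Y-Nx)}\cdot\eta(x_\lambda).$$

For complex $|\lambda|\le1/(4\ell^2k\Delta)$, the expectation is bounded by (2.2), and $|x_\lambda-x|\le4x(1-x)|\lambda|\le\Delta/\ell^2$. Part (ii) and Cauchy's estimates in $\lambda$ give

$$\Big|\sum_ju_jp_j(x)(j/N-x)^r\Big|\lesssim r!\,(C\ell^2\Delta)^r\{\ell^2\mathcal A\eta(x)+\zeta\}.$$

Expand $\chi(j/N)$ about $x$ to order $R$. The term of order $r\ge1$ contributes at most $(C\ell^{-3})^r\{\ell^2\mathcal A\eta(x)+\zeta\}$. By (2.2), $E|Y/N-x|^{R+1}\le(R+1)!\,(C\Delta)^{R+1}$. The remainder therefore contributes at most $n^2(C\ell^{-5})^{R+1}\le\zeta$. Summing proves (iii). $\square$

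Lorentz (1963) showed that positive $\beta$-smooth functions can be approximated from $\mathscr C_k$ at the rate $k^{-\beta/2}$. Rousseau (2010) used corrected mixing densities for the analogous purpose with beta mixtures. The next lemma gives the local version that we need.

**LEMMA A.2.** *Under (2.1), $a_i\asymp a_{i+1}$, and (2.5) holds for each of the choices (B1)–(B3).*

PROOF. If $\beta\le2$, the function $\phi(\theta)=f_0(\sin^2\theta)$ is nonnegative on $\mathbb R$ and satisfies

$$|\phi(\theta+t)+\phi(\theta-t)-2\phi(\theta)|\lesssim|t|^\beta.$$

Hence $\phi(\theta+t)\le2\phi(\theta)+C|t|^\beta$. It follows that $f_0+\omega^\beta\asymp a_i$ within two windows of $W_i$, and that $a_i\asymp a_{i+1}$. For $f_0\in\mathscr H_+(\beta,L)$ these facts are immediate.

For $\beta\le2$, put $g_0(x)=\sum_jf_0(j/N)p_j(x)=Ef_0(Y/N)$. Taylor's formula and $E(Y/N)=x$ give $|g_0-f_0|\lesssim\Delta^\beta\le k^{-\beta/2}=o(\omega^\beta)$. So $g_0+\omega^\beta$ serves for (B1), and $g_0$ serves for (B3).

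For the remaining cases, fix any $\tau'<\min(\beta,2)/2$. We construct $q=B_c$ with

$$\|q-f_0\|_\infty\lesssim(k\ell)^{-\beta/2},\qquad|c_j-f_0(j/N)|\lesssim k^{-\tau'}.\tag{A.2}$$

Let $\mathcal Mq=\sum_j(k\int p_jq)\,p_j$ and $\mathcal Lq=-\{x(1-x)q'\}'$. The Legendre polynomial of degree $i\le N$ on $[0,1]$ is an eigenfunction of $\mathcal L$ with eigenvalue $i(i+1)$. By Derriennic (1981), it is an eigenfunction of $\mathcal M$ with eigenvalue

$$\frac{N!\,(N+1)!}{(N-i)!\,(N+i+1)!}=\prod_{r\ge k}\Big\{1-\frac{i(i+1)}{r(r+1)}\Big\}.$$

If $q$ has degree at most $\nu$, the second derivative of $t\mapsto q((1-\cos t)/2)$ is $x(1-x)q''+(1/2-x)q'$, evaluated at $x=(1-\cos t)/2$. The Bernstein and Markov inequalities therefore give $\|\mathcal Lq\|_\infty\le2\nu^2\|q\|_\infty$. Consequently, on polynomials of degree at most $\nu\le N/2$ with the supremum norm,

$$\|\mathcal M^{-1}-\mathrm{Id}\|=\Big\|\prod_{r\ge k}\Big(\mathrm{Id}-\frac{\mathcal L}{r(r+1)}\Big)^{-1}-\mathrm{Id}\Big\|\le e^{4\nu^2/k}-1.$$

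For a small $\epsilon>0$, let $\nu$ be the largest power of 2 with $\nu^2\le\epsilon k\log k$, and let $q=q_\nu$ be the Jackson polynomial. The first bound in (A.2) holds. Write $q$ as the sum of $q_1$ and the differences $q_{2^l}-q_{2^{l-1}}$, whose norms are $O(2^{-l\beta})$. Then

$$\|\mathcal M^{-1}q-q\|_\infty\lesssim k^{4\epsilon-1}\sum_{2^l\le\nu}2^{l(2-\beta)}\lesssim\ell\,k^{4\epsilon-\min(\beta,2)/2}.$$

The coefficients of $q$ are $c_j=k\int p_j\mathcal M^{-1}q$. The density $kp_j$ has mean within $1/k$ of $j/N$ and variance at most $1/k$. So $k\int p_jf_0=f_0(j/N)+O(k^{-\min(\beta,2)/2})$. This proves (A.2) for small $\epsilon$.

If $\beta>2$, then $f_0\ge1/L$. Taking $\tau'=1/2$, all $c_j$ lie in $[0,L+1]$, and $q$ serves for (B1). For (B2), take $\tau'>\max(\tau,0)$ and $v_j=\max(c_j,0)$. Within two windows of $W_i$ we have $f_0\asymp a_i\ge k^{-\tau}$, so $v_j=c_j$ when $j/N$ lies there. By (2.4), $|B_v-q|\lesssim e^{-c\ell^6}$ on $W_i^*$. $\square$

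The last lemma is a local form of the moment matching argument of Ghosal and van der Vaart (2001).

**LEMMA A.3.** *Let $A$ be the set of $j$ for which $j/N$ lies in a given union of $p$ consecutive windows. Let $u\ge0$ be supported in $A$, with $\int B_u\le L+3$. There is $u'\ge0$, supported on $O(p\ell^7)$ points of $A$, with $\int B_{u'}=\int B_u$ and $\|B_{u'}-B_u\|_\infty\le\zeta$. Under (1.1),*

$$\Gamma_k\Big(\Big\|k\sum_{j\in A}\gamma_jp_j-B_u\Big\|_\infty\le n^{-D-2}\Big)\ge e^{-Cp\ell^8}.$$

PROOF. Cover the $p$ windows and their neighbors by $O(p\ell^6)$ intervals $I(x_\nu)$. The integral of $B_u$ and its derivatives of orders $0,\dots,R$ at the points $x_\nu$ form $O(p\ell^7)$ linear functionals of $u$. By Carathéodory's theorem for cones, some $u'\ge0$ with at most that many nonzero entries, all in $A$, gives them the same values. The bound on $B_{u'}-B_u$ follows from Lemma A.1(i) on the covering intervals, and from (2.4) elsewhere.

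Require $0\le\gamma_j-u_j'/k\le\zeta$ on the support of $u'$, and require the other $\gamma_j$ with $j\in A$ to have sum at most $\zeta$. Since $\sum_jp_j=1$, the norm in the statement is then at most $(k+1)\zeta\le n^{-D-2}$.

These are $O(p\ell^7)$ independent events. Each asks a gamma variable with shape in $[c_0n^{-2b_0},M]$ to lie in an interval $[y,y+\zeta]$ with $0\le y\le L+3$. The density of such a variable is at least $n^{-C}$ on the right half of that interval. So each event has probability at least $e^{-C\ell}$. $\square$
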